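# Training Through a Fairness Layer Can Increase Disparity: Large-Batch Limits and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness layer projects each batch of network outputs onto parity constraints, and the network is trained through this projection. We ask which classifier the training objective selects when the constraints equalize mean logits and the loss is cross-entropy. Suppose the data contain arbitrarily easy examples that carry some information about group membership. For large batches, the answer is then the best *unconstrained* predictor of the form "score plus group offset". The network puts large logits on the easy examples and so steers the correction that the layer applies to everyone else. Decisions can therefore be less fair than with no layer: in one example, at batch size 256, the acceptance-rate gap rises from 0 to more than 0.3. We characterize when this limit occurs under exact parity. Under nondegeneracy conditions we find the leading term of the optimal excess risk as a function of batch size, including its constant. We also show that a positive tolerance can change the exponent.

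## 1 Introduction

### 1.1 Motivation

Classifiers used for lending or access control are often required to meet a checkable standard of group parity. Troxell, Roemer and Montúfar (2026) meet such a standard by appending a differentiable projection, the *fairness layer*, to a network. Their classification experiments constrain group means of logits. They find that training through the layer is more accurate than projecting after training, and they leave a theory of this advantage open.

Both methods satisfy the same constraint, so it is natural to ask where the extra accuracy comes from. The layer knows each person's group, and it shifts that group by an amount computed from the network's outputs. A network trained through the layer can learn to choose this amount.

### 1.2 Background

**Linear Relaxations of Parity.** Mean-logit parity is the covariance constraint of Zafar et al. (2017). Lohaus et al. (2020) show that satisfying it need not give fair decisions. Bendekgey and Sudderth (2021) prove that such surrogates can degenerate for flexible classifiers, and Yao et al. (2024) study the role of large-margin points. The idea that a few large logits can absorb a linear constraint comes from this literature. Song et al. (2026) characterize the Fisher consistency of fairness-penalized surrogate losses. These works constrain or penalize a pointwise predictor, and no batch-dependent correction is applied to its output.

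**Projection Layers.** Lu et al. (2021) regress metadata out of features within each batch. Kariotakis and Konar (2026) equalize group means inside graph networks and bound the remaining disparity by within-group variances. Hamdan et al. (2022) show empirically that subtracting group means from fixed features can reveal the group, and identify extreme values as one cause. We prove that the end-to-end objective creates such a leak and tunes it for accuracy.

### 1.3 Goals for a Theory of Fairness Layers

We seek an analysis that provides (G1) Identification: the limit of every nearly optimal network; (G2) Direction: the effect on decisions, compared with using no layer; and (G3) Batch Dependence: matching upper and lower bounds on the optimal risk. To our knowledge, earlier work establishes none of these for cross-entropy training through a batchwise projection.

### 1.4 Contributions

1. We identify the large-batch limit for any number of protected attributes and any tolerance (Theorem 3.1). For exact parity we give a necessary and sufficient condition for it (Proposition 3.3).
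2. We show that the trained layer moves scores in favor of the group with the higher residual positive rate, while its reported gap has the opposite sign or is zero (Corollary 3.2).
3. We give a finite-dimensional formula for the leading term of the optimal excess risk (Theorem 4.1). The lower bound covers all integrable scores.
4. When the network sees the protected attribute, we show that a positive tolerance changes the rate from $n^{-1/(1+\alpha)}$ to $(\log n/n)^{1/\alpha}$, where $\alpha$ measures the rarity of easy examples (Theorem 4.2).

## 2 The Training Objective

Let $X$ be the network input, $Y\in\{0,1\}$ the label, and $A$ a finite vector of nonconstant binary protected attributes. The input may or may not determine $A$. We call each value $a$ of $A$ a group, and assume its probability $p_a>0$ is rational. Batches are stratified: a batch of size $n$ contains $np_a$ independent draws from each group. Variables without an index refer to a uniformly chosen batch member.

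The layer is the Euclidean projection of the logits onto the set where, for every attribute, the mean logits of its two classes differ by at most $\epsilon\ge0$. Let $T=t(A)\in\mathbb R^k$ be an orthonormal basis for the span of the contrasts
$$\frac{A^{(j)}}{P(A^{(j)}=1)}-\frac{1-A^{(j)}}{P(A^{(j)}=0)}.$$
Then $ET=0$, $ETT^\top=I$, and $t(a)\ne0$ for all $a$. The constraints on a logit vector $z$ say that $\frac1n\sum_iT_iz_i$ lies in a fixed compact polytope $\mathcal C$, which is $\{0\}$ if $\epsilon=0$. Write $\Pi$ for projection onto $\mathcal C$. Since $\frac1n\sum_iT_iT_i^\top=I$, a score function $f$ produces the outputs
$$\hat y_i=f(X_i)+T_i^\top\xi,\qquad \xi=\Pi(D)-D,\qquad D=\frac1n\sum_jT_jf(X_j).\tag{1}$$
For one attribute we take $t(1)>0>t(0)$. Then $\mathcal C=[-\delta,\delta]$ with $\delta=\epsilon\sqrt{p_0p_1}$.

Let $\sigma$ be the logistic function and $\ell(u,y)=\log(1+e^u)-yu$. The training objective and its optimal value are
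$$R_n(f)=E\,\ell(\hat y,Y),\qquad R_n^*=\inf_{f\in L^1}R_n(f).$$
A sequence $f_n$ is *nearly optimal* if $R_n(f_n)-R_n^*\to0$.

Put $\eta=P(Y=1\mid X)$ and $w=E[T\mid X]$. Without the layer, the optimal score is $f_0=\operatorname{logit}\eta$. We use two assumptions.

* **(A1)** $0<P(Y=1\mid X,A)<1$ almost surely, and $Ef_0^2<\infty$.
* **(A2)** $P(\eta-\lambda^\top w\notin[0,1])>0$ for every $\lambda\ne0$.

For one attribute, (A2) holds if $\eta$ has essential infimum 0 on both $\{w>\beta\}$ and $\{w<-\beta\}$ for some $\beta>0$. Thus it suffices to have arbitrarily easy examples that are weakly associated with each group.

Let $\mathcal N$ be the subspace of vectors $\nu$ for which $\nu^\top T$ is almost surely a function of $X$.

**Lemma 2.1 (Best Offset Model).** *Under (A1), the minimum*
$$R^*=\min_{f\in L^1,\ c\in\mathbb R^k}E\,\ell(f(X)+c^\top T,Y)$$
*is attained by an almost surely unique $u^*=f^*+c^{*\top}T$. The difference $u^*-f_0$ is bounded, and $q^*=\sigma(u^*)$ satisfies*
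$$E[q^*-Y\mid X]=0,\qquad E[(q^*-Y)T]=0.\tag{2}$$

The predictor $u^*$ uses group membership directly and obeys no fairness constraint. Fix $f^*,c^*$ and a minimizer $d^*$ of $d\mapsto c^{*\top}d$ over $\mathcal C$. Define
$$\Delta=E[Tu^*]-d^*.$$
This is the mean-logit gap that the network must hide in order to imitate $u^*$. All proofs are in Appendix A.

## 3 The Large-Batch Limit

**Theorem 3.1 (Limit of End-to-End Training).** *Assume (A1) and (A2), and fix any $\epsilon\ge0$. Then $R_n^*\to R^*$. For every nearly optimal sequence, $\hat y-u^*\to0$ in probability.*

Every batch satisfies the constraint, but the constraint is absent from the limiting predictor. The comparison with post-hoc projection follows at once. By (1) and the law of large numbers, the post-hoc risk $R_n(f_0)$ tends to the risk of $f_0+c_0^\top T$, where $c_0=\Pi(E[Tf_0])-E[Tf_0]$. Under (A1) and (A2), end-to-end training is therefore strictly better in the limit unless $f_0+c_0^\top T=u^*$.

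The next result describes what this improvement does to decisions. The *acceptance gap* of a score $u$ is $P(u>0\mid A=1)-P(u>0\mid A=0)$.

**Corollary 3.2 (Reversal).** *Consider one attribute. Assume (A1), (A2), and $E[T(Y-\eta)]>0$, so that group 1 has a higher positive rate than its inputs predict. For every nearly optimal sequence:*

1. *Scores: $c^*>0$ and $u^*(x,0)\le f_0(x)\le u^*(x,1)$. Both inequalities are strict wherever $0<P(A=1\mid X=x)<1$.*
2. *Decisions: if $P(u^*=0)=0$, the acceptance gap of $\hat y$ converges to a value at least that of $f_0$.*
3. *Reported gap: with probability tending to one, the batch mean of $\hat y$ in group 1 minus that in group 0 equals $-\epsilon$.*
4. *Risk: $R^*<E\ell(f_0,Y)$. If also $E[Tf_0]\ge0$, then $E\ell(f_0,Y)\le\lim_nR_n(f_0)$.*

Thus adding the layer lowers the scores of typical members of group 0, although an audit of mean logits finds that group weakly favored. Section 5 gives examples in which the acceptance gap increases substantially.

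For exact parity, (A2) can be weakened to a necessary and sufficient condition.

**Proposition 3.3 (Exact Criterion).** *Assume (A1) and $\epsilon=0$. Then $R_n^*\to R^*$ if and only if $\lambda^\top\Delta\le0$ for every $\lambda$ such that $\eta-\lambda^\top w\in[0,1]$ almost surely.*

## 4 Minibatches and Sharp Rates

At a finite batch size, hiding $\Delta$ has two costs. Large logits incur loss when an easy example has the unexpected label. Restricting them to the easiest examples reduces this loss, but makes $D$ fluctuate, which perturbs every output in the batch. To quantify the trade-off, define
$$\omega=q^*(1-q^*),\qquad K=E[\omega TT^\top],\qquad s=E[T^\top KT\mid X].$$
The function $s$ is bounded above and away from zero. Set
$$\psi_\lambda=\eta-\lambda^\top w-\operatorname{clip}_{[0,1]}(\eta-\lambda^\top w),\qquad Q(\lambda)=E[\psi_\lambda^2/s],$$
$$V_n=\max_{\lambda\in\mathbb R^k}\Big\{\lambda^\top\Delta-\frac n2Q(\lambda)\Big\},\tag{3}$$
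and let $\lambda_n$ be a maximizer.

We call the layer *pinned* if either $\epsilon=0$, or $\mathcal N=\{0\}$ and the minimizer $d^*$ is unique. Uniqueness holds whenever $c^*$ avoids finitely many hyperplanes. The layer is always pinned in the setting of Corollary 3.2.

**Theorem 4.1 (Sharp Dependence on Batch Size).** *Assume (A1), (A2), $\Delta\ne0$, and that the layer is pinned. If $k\ge2$, assume also $\|\lambda_n\|=O(V_n)$; for $k=1$ this is automatic. Then $V_n\to0$, $nV_n\to\infty$, and*
$$R_n^*-R^*=(1+o(1))\,V_n.$$
*The score $f_n=f^*+n\psi_{\lambda_n}/s$ attains this leading term.*

This score differs from $f^*$ on a vanishing fraction of inputs. The extra condition for $k\ge2$ holds, for example, if $Q(\lambda)\asymp\|\lambda\|^{2+\alpha}$ near zero, because (3) then gives $\|\lambda_n\|\lesssim n^{-1/(1+\alpha)}\lesssim V_n$. If $k=1$, $\Delta>0$, and $Q(\lambda)\sim\kappa\lambda^{2+\alpha}$ as $\lambda\downarrow0$, maximizing (3) gives
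$$R_n^*-R^*\sim\frac{1+\alpha}{2+\alpha}\,\Delta\left(\frac{2\Delta}{(2+\alpha)\kappa n}\right)^{1/(1+\alpha)}.\tag{4}$$

If the network sees the attribute, it does not need the layer to supply an offset. With a positive tolerance it can keep $D$ inside $\mathcal C$, where fluctuations cost nothing.

**Theorem 4.2 (Effect of a Positive Tolerance).** *Consider one attribute determined by $X$. Assume (A1), that $|f_0|$ has a finite exponential moment, and that $0<\delta<E[Tf_0]$. Let $U=\eta$ in group 1 and $U=1-\eta$ in group 0. If $P(U\le r)\asymp r^\alpha$ as $r\downarrow0$ for some $\alpha>0$, then*
$$R_n^*-R^*\asymp\left(\frac{\log n}{n}\right)^{1/\alpha}.$$

In this setting $Q(\lambda)\asymp\lambda^{2+\alpha}$ as $\lambda\downarrow0$. Under (A2), exact parity therefore gives the slower rate $n^{-1/(1+\alpha)}$.

## 5 Worked Examples

Each example has two equally likely groups, so $T=\pm1$ and $\delta=\epsilon/2$.

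### 5.1 Reversal at Batch Size 256

With probability $1/2$, independently of $T$, an example is hard: $X=\ast$ and $P(Y=1\mid T)=\sigma(2T)$. Otherwise it is easy: $Y$ is a fair coin and $X=(Y,T)$. We analyze this distribution directly, without (A1).

**Without the layer.** Misclassifying one of the four easy inputs costs at least $(\log2)/8$. So every score within $0.01$ of the optimal risk classifies all four correctly. It also gives both groups the same decision on $\ast$. Its acceptance gap is exactly $0$.

**With the layer.** Let $n\ge256$ and $\epsilon\le10^{-3}$. Take $f(\ast)=0$. On easy inputs take $f=4T$ if $2Y-1=T$, and $f=-12T$ otherwise. Then $D$ has mean $-2$ and variance $36/n$. The score $f+2T$ is the true logit on hard examples and has margin 6 or 10 on easy ones. Since $|\ell'|\le1$ and $\ell''\le1/4$, Taylor's theorem shows that $R_n(f)$ exceeds the Bayes risk given $(X,A)$ by at most
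$$\frac{e^{-6}+e^{-10}}4+\frac{6e^{-6}}{\sqrt n}+\frac{36}{8n}+\frac\epsilon2<0.02.$$

Now take any score within $0.01$ of $R_n^*$. Each decision that differs from the Bayes decision given $(X,A)$ has conditional excess loss at least $\mathrm{KL}(\sigma(2)\,\|\,1/2)>0.327$. Such decisions thus have probability below $0.03/0.327$. The Bayes rule has acceptance gap $1/2$, so the gap with the layer exceeds
$$1/2-2(0.03/0.327)>0.3.$$

### 5.2 Gaussian Inputs with a Weak Proxy

Let $P(Y=1\mid A)=0.2+0.6A$ and $X=(Y+G_1,\ \nu A+G_2)$, with independent standard normal noises and $\nu>0$. Then $u^*=X_1-\frac12+T\log4$. As $x_1\to-\infty$, $\eta\to0$ uniformly in $x_2$. As $x_2\to\pm\infty$, $w\to\pm1$ uniformly in $x_1$. Hence (A2) holds, as does (A1).

The limiting acceptance gap with the layer is about $0.88$ for every $\nu>0$. The gap without the layer tends to about $0.23$ as $\nu\downarrow0$. An arbitrarily weak proxy is enough for the reversal, although the required batches may be very large.

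### 5.3 A Closed-Form Rate

Let $X=(\eta,A)$, with $\eta\sim\mathrm{Beta}(2,1)$ in group 1 and $\eta\sim\mathrm{Beta}(1,2)$ in group 0. Then $E[Tf_0]=1$, $s=1/6$, $P(U\le r)=r^2$, and $Q(\lambda)=\lambda^4$ on $[0,1]$. The optimal excess risk is asymptotic to $\frac34(2n)^{-1/3}$ for $\epsilon=0$. It has order $\sqrt{\log n/n}$ for each fixed $0<\epsilon<2$.

## 6 Conclusion

A mean-logit fairness layer gives the network control of a group-dependent offset, and the cross-entropy objective rewards using that offset for accuracy. Under (A1) and (A2), the cost of doing so vanishes as batches grow. Our results concern population optima over unrestricted scores with stratified batches. They do not show that any particular trained network has found this solution. Training dynamics, bounded logits, and rates for the remaining unpinned cases are left open.

## Impact Statement

The constructions here could be used to pass an audit of mean logits while making unequal decisions. They also suggest two checks for auditors: report acceptance rates, and inspect the sign of the offset $\xi$.

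## A Proofs

We assume (A1) throughout, and take $n$ large enough that each group has at least two batch members. Implied constants never depend on $n$ or $f$. Let $A'$ be a conditionally independent copy of $A$ given $X$, and put $T'=t(A')$. The finite support of $T-T'$ spans $\mathcal N^\perp$.

### A.1 Proof of Lemma 2.1

For fixed $c$, the pointwise minimizer $f_c$ solves $E[\sigma(f_c+c^\top T)\mid X]=\eta$. Hence $|f_c-f_0|\le\max_a|c^\top t(a)|$. The resulting risk is finite and convex in $c$, and is invariant under translation by $\mathcal N$.

Let $\mu=\min_yP(Y=y\mid X,A)>0$, and define $\mu'$ by evaluating the same function at $(X,A')$. Since $E[\ell(u,Y)\mid X,A]\ge\mu|u|$, the risk is at least
$$\tfrac12E\big[\min(\mu,\mu')\,|c^\top(T-T')|\big].$$
This is a norm on $\mathcal N^\perp$, so a minimizer exists. Strict convexity of $\ell$ gives uniqueness of $u^*$, and (2) is the first-order condition. ∎

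### A.2 Auxiliary Lemmas

For any function $f$ of $X$, write $\tilde f=f-E[f\mid A]$. Given a score $f$, put
$$h=f-f^*,\qquad \zeta=d^*-ED-c^*,\qquad Z=D-ED=\frac1n\sum_jT_j\tilde f_j.$$
Let $\hat y^0$ be the output obtained by replacing $\mathcal C$ with $\{d^*\}$. Then
$$\hat y^0-u^*=h+T^\top\zeta-T^\top Z,\qquad E[wh]+\zeta=-\Delta.\tag{5}$$
The difference $\hat y-\hat y^0$ is bounded, and vanishes outside an event of probability $\pi=P(\Pi(D)\ne d^*)$.

For a pinned layer we may assume $\zeta\perp\mathcal N$. Indeed, if $\epsilon=0$ and $\nu\in\mathcal N$, adding $\nu^\top T$ to $f$ preserves $\hat y$ and replaces $\zeta$ by $\zeta-\nu$.

A point $d\in\mathcal C$ equals $\Pi(D)$ exactly when it minimizes $d'\mapsto(d-D)^\top d'$ over $\mathcal C$. Thus $\Pi(d^*-c^*)=d^*$. If $d^*$ is the unique minimizer for $c^*$, it remains so for nearby vectors, since $\mathcal C$ is a polytope. In that case there is $r_0>0$ such that
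$$\Pi(D)=d^*\quad\text{whenever }\|\xi-c^*\|<r_0\text{ or }\|d^*-D-c^*\|<r_0.\tag{6}$$

Define
$$B(y)=\ell(y,q^*)-\ell(u^*,q^*),\qquad \mathcal B=EB(\hat y),\qquad \mathcal B^0=EB(\hat y^0).$$
The function $B$ is convex and 1-Lipschitz, so $\mathcal B^0\le\mathcal B+O(\pi)$. Let $\rho(y)=\min(y^2,|y|)$. The convex function $e^{-|y|}-1+|y|$ lies between $\rho/3$ and $\rho$. Integrating $\sigma'(u^*+y)\ge\omega e^{-|y|}$ twice gives the lower bound below, and $0\le\sigma\le1$ gives the upper bound:
$$\tfrac13\omega\rho(y)\le B(u^*+y)\le(1-q^*)y_++q^*y_-.\tag{7}$$
Finally, $-(1-q)\log(1-q)\le q$ and $-\log(1-q)\le1+|\operatorname{logit}q|$ imply
$$-\log(1-q)\le q\,(2+|\operatorname{logit}q|).\tag{8}$$

**Lemma A.1 (Batch Fluctuations).**

1. *$E\|Z\|+n^{-1/2}E|\tilde f|\lesssim\sqrt{\mathcal B^0}+\mathcal B^0$.*
2. *If $\mathcal B^0$ is below a fixed constant, then $nE\rho(\tilde f/n)\lesssim\mathcal B^0$.*
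3. *If $\mathcal B^0\to0$ and $\zeta\perp\mathcal N$, then $\zeta\to0$ and $h\to0$ in probability.*

*Proof.* Fix an index $i$ in group $a$. Let $S$ be the sum of $\tilde f_j/n$ over the $m=np_a-1$ other members of that group. In (5), $S$ enters $\hat y_i^0-u_i^*$ with coefficient $-\|t(a)\|^2\ne0$. It is independent of the remaining terms and $\omega_i$ jointly. So (7) gives $\inf_yE\rho(S-y)\lesssim\mathcal B^0$. Since $\rho(x+y)\le4\rho(x)+4\rho(y)$, an independent copy $S'$ satisfies
$$E\rho(S-S')\lesssim\mathcal B^0.$$
Write $S-S'=\sum_{j=1}^my_j$, with i.i.d. symmetric terms $y_j=(\tilde f_j-\tilde f_j')/n$.

(1) We have $E|S-S'|\lesssim\sqrt{\mathcal B^0}+\mathcal B^0$. Khintchine's inequality gives
$$E|S-S'|\ge2^{-1/2}E\Big(\sum_jy_j^2\Big)^{1/2}\ge\sqrt{m/2}\,E|y_1|.$$
Jensen's inequality gives $E|S|\le E|S-S'|$ and $E[|\tilde f|\mid A=a]\le nE|y_1|$. Summing over groups proves the claim.

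(2) For $0<r\le1$, let $z_r=1-E\cos(ry_1)$. It lies in $[0,1]$ because $y_1$ is a difference of i.i.d. variables. For small $\mathcal B^0$,
$$1-e^{-mz_r}\le1-(1-z_r)^m=1-E\cos(r(S-S'))\le E\rho(S-S')\le\tfrac12.$$
Thus $mz_r\le2(1-E\cos(r(S-S')))$. Integrate this using $\rho(y)\asymp\int_0^1(1-\cos ry)r^{-2}dr$ to get $mE\rho(y_1)\lesssim\mathcal B^0$. Jensen's inequality for $e^{-|y|}-1+|y|$ removes the symmetrization.

(3) By (7), $\hat y^0-u^*\to0$ in probability. By part 1 and (5), so does $h+T^\top\zeta$. The variable $h+T'^\top\zeta$ has the same law, so $(T-T')^\top\zeta\to0$ in probability. This forces $\zeta\to0$, and then $h\to0$ in probability. ∎

**Lemma A.2 (Risk Decomposition).** *For every $f\in L^1$,*
$$|R_n(f)-R^*-\mathcal B|\lesssim n^{-1/2}\big(\sqrt{\mathcal B+\pi}+\mathcal B\big).$$
*If the layer is pinned, then also $\pi\lesssim\mathcal B+1/n$.*

*Proof.* Let $H=\frac1n\sum_i(q_i^*-Y_i)T_i$. By (2), $EH=0$, $E\|H\|^2\lesssim1/n$, and
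$$R_n(f)-R^*-\mathcal B=E[H^\top\xi]=E[H^\top(\Pi(D)-d^*)]-E[H^\top Z].$$
The first term is $O(\sqrt{\pi/n})$. By independence, $E[H^\top Z]=n^{-1}E[(q^*-Y)\|T\|^2\tilde f]$. Lemma A.1(1) proves the first claim.

If $\epsilon=0$, then $\pi=0$. Otherwise pinning gives $\mathcal N=\{0\}$. There are then $\beta_0,\beta_1>0$ with $P(|z^\top(T-T')|\ge2\beta_0)\ge2\beta_1$ for all $\|z\|\ge r_0$. The triangle inequality gives $P(|h+z^\top T|\ge\beta_0)\ge\beta_1$. Hence, for a small $\beta>0$ independent of $h$,
$$P(\omega\ge\beta,\ |h+z^\top T|\ge\beta)\ge2\beta\qquad\text{for all }\|z\|\ge r_0.$$
Within a group, each of these events is a fixed set intersected with the complement of an interval of values of $h$. They form a class of VC dimension at most 2. By the Vapnik–Chervonenkis inequality, with probability $1-O(1/n)$ all their batch frequencies are at least $\beta$.

On that event, (6) and (7) show that $\Pi(D)\ne d^*$ implies $\frac1n\sum_iB_i(\hat y_i)\ge\beta^2\rho(\beta)/3$. Markov's inequality finishes the proof. ∎

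For $q^*+b\in[0,1]$, let $J(b)=\mathrm{KL}(q^*+b\,\|\,q^*)$, the Bernoulli divergence. Then
$$B(y)\ge b\,(y-u^*)-J(b),\tag{9}$$
because the difference between the two sides is $\mathrm{KL}(q^*+b\,\|\,\sigma(y))$.

**Lemma A.3 (Dual Perturbation).** *There are functions $b_\lambda(X,A)$ with $q^*+b_\lambda\in[0,1]$, $|b_\lambda|\lesssim\|\lambda\|$, and $EJ(b_\lambda)=o(\|\lambda\|)$ as $\lambda\to0$, such that*
$$E[b_\lambda(\hat y^0-u^*)]=\lambda^\top\Delta-E[\psi_\lambda h]+O\big(\|\lambda\|(\|\zeta\|+E\|Z\|)\big).$$

*Proof.* Put $m_\lambda=-\lambda^\top w-\psi_\lambda$. Then $\eta+m_\lambda\in[0,1]$ and $|m_\lambda|\le|\lambda^\top w|$. Define
$$b_\lambda=\begin{cases}m_\lambda\, q^*/\eta,&m_\lambda<0,\\ m_\lambda\,(1-q^*)/(1-\eta),&m_\lambda\ge0.\end{cases}$$
Then $q^*+b_\lambda\in[0,1]$. Both ratios are bounded, since $u^*-f_0$ is bounded. By (2), $E[b_\lambda\mid X]=m_\lambda$, and the stated identity follows from (5).

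Pointwise, $J(b)/|b|\to0$ as $b\to0$. By convexity this ratio is largest at an endpoint $b=-q^*$ or $b=1-q^*$, where (8) bounds it by $2+|u^*|$. Dominated convergence gives $EJ(b_\lambda)=o(\|\lambda\|)$. ∎

**Lemma A.4 (The Variational Problem).** *Assume (A2). Then $\lambda_n$ exists, $\lambda_n\to0$, and $V_n\to0$. With $Q_n=Q(\lambda_n)$ and $h_n=n\psi_{\lambda_n}/s$, we have $P(h_n\ne0)\to0$ and*
$$E[wh_n]=-\Delta,\qquad EB(u^*+h_n)\le\lambda_n^\top\Delta-nQ_n,\qquad nQ_n\le\lambda_n^\top\Delta\le2V_n.$$
*If $\Delta\ne0$, then $nV_n\to\infty$.*

*Proof.* The function $Q$ is continuously differentiable, with $\nabla Q=-2E[w\psi_\lambda/s]$. It is positive away from 0 by (A2). Convexity of $|\psi_\lambda|$ gives $Q(\theta\lambda)\ge\theta^2Q(\lambda)$ for $\theta\ge1$. So $Q(\lambda)\gtrsim\|\lambda\|^2$ outside any fixed ball around 0. Since $V_n\ge0$, this proves existence and the first two limits. As $0<\eta<1$, we also get $P(h_n\ne0)\to0$.

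Stationarity gives $E[wh_n]=-\Delta$. For any bounded $h$ that is pointwise a nonnegative multiple of $\psi_\lambda$, (7), (2) and the definition of $\psi_\lambda$ give
$$0\le EB(u^*+h)\le E[(1-\eta)h_++\eta h_-]=-E[(\lambda^\top w+\psi_\lambda)h].\tag{10}$$
For $h=h_n$ the right side is $\lambda_n^\top\Delta-nQ_n$, which yields the stated inequalities.

Finally, $Q(\lambda)=o(\|\lambda\|^2)$ by dominated convergence. Substituting $\lambda=M\Delta/n$ in (3) gives $\liminf nV_n\ge M\|\Delta\|^2$ for every $M>0$. ∎

For $k=1$ and $\Delta\ne0$, the lemma gives $|\lambda_n|\le2V_n/|\Delta|$, as claimed in Theorem 4.1.

### A.3 Proof of Theorem 3.1

**Step 1: Upper bound.** Take $f=f^*+h_n$. Then $\zeta=0$, so $ED=d^*-c^*$. Also $E\|Z\|^2\lesssim1/n+nQ_n\to0$. The map $\Pi-\mathrm{id}$ is 1-Lipschitz, so $\|\xi-c^*\|\le\|Z\|$. Therefore
$$R_n(f)\le R^*+EB(u^*+h_n)+E\|Z\|\to R^*.$$

**Step 2: Lower bound and convergence.** Lemma A.2 with $\pi\le1$ gives, uniformly in $f$,
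$$R_n(f)-R^*\ge(1-O(n^{-1/2}))\,\mathcal B-O(n^{-1/2}).\tag{11}$$
Thus $R_n^*\to R^*$, and $\mathcal B\to0$ along every nearly optimal sequence. Now apply (7). ∎

### A.4 Proof of Corollary 3.2

By (2), $E\operatorname{Cov}(T,q^*\mid X)=E[T(Y-\eta)]>0$. This forces $\mathcal N=\{0\}$ and $c^*>0$. Also by (2), $\eta(x)$ is the conditional average of $q^*(x,0)<q^*(x,1)$. This proves part 1, and Theorem 3.1 then gives part 2.

The layer is pinned with $d^*=-\delta$. Lemma A.2 gives $\pi\to0$, which is part 3.

The convex function $c\mapsto E\ell(f_0+cT,Y)$ has negative derivative at 0. If $E[Tf_0]\ge0$, then $c_0\le0$. These two facts prove part 4. ∎

### A.5 Proof of Proposition 3.3

**Step 1: Sufficiency.** Let $\lambda^{(M)}$ maximize $\lambda^\top\Delta-\frac M2Q(\lambda)-\frac12\|\lambda\|^2$. The maximum is nonnegative, so these vectors are bounded. Every limit point as $M\to\infty$ satisfies $Q(\lambda)=0$ and $\lambda^\top\Delta\ge\|\lambda\|^2/2$. The hypothesis therefore forces $\lambda^{(M)}\to0$.

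For $h=M\psi_{\lambda^{(M)}}/s$, stationarity gives $E[wh]=\lambda^{(M)}-\Delta$. So $\zeta=-\lambda^{(M)}$. By (5), (10) and the law of large numbers,
$$\limsup_nR_n(f^*+h)\le R^*+\Delta^\top\lambda^{(M)}+\|\lambda^{(M)}\|.$$
Let $M\to\infty$ and use (11), which does not require (A2).

**Step 2: Necessity.** Suppose $R_n^*\to R^*$. Along a nearly optimal sequence, (11) and Lemma A.1 show that $\mathcal B$, $\zeta$ and $E\|Z\|$ tend to 0. If $\psi_\lambda=0$ almost surely, then also $\psi_{\theta\lambda}=0$ for $0<\theta\le1$. Apply (9) with $b_{\theta\lambda}$ and let $n\to\infty$. Lemma A.3 gives $\theta\lambda^\top\Delta\le EJ(b_{\theta\lambda})=o(\theta)$. Hence $\lambda^\top\Delta\le0$. ∎

### A.6 Proof of Theorem 4.1

Write $\lambda=\lambda_n$, $\psi=\psi_\lambda$, $\varphi=\psi/s$, and $V=V_n$. Lemma A.4 and the hypothesis on $\lambda_n$ give
$$\|\varphi\|_\infty=O(V),\qquad \|\varphi\|_2=O(\sqrt{V/n}),\qquad \|\varphi\|_1=o(\sqrt{V/n}),\qquad 1/n=o(V).\tag{12}$$
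The third estimate uses Cauchy–Schwarz and $P(\varphi\ne0)\to0$.

**Step 1: Upper bound.** Take $f=f^*+h_n$ and $v=u^*+h_n$, so that $\hat y^0=v-T^\top Z$. Split $Z=Z'+Z''$, where $Z''=\sum_jT_j\tilde\varphi_j$. Independence and (12) give
$$E\|Z'\|^2=O(1/n),\qquad E[Z''^\top KZ'']\le nQ_n,\qquad E\|Z''\|^4=O(V^2).$$
Thus $\|Z\|^2/V$ is uniformly integrable. In particular, (6) gives $\pi\le P(\|Z\|\ge r_0)=o(V)$.

Expand $\ell(v_i-T_i^\top Z,Y_i)$ to second order and average over the batch.

* The constant term has mean at most $R^*+\lambda^\top\Delta-nQ_n$, by Lemma A.4.
* The linear term pairs the centered vector $Z$ with an average of independent bounded vectors. Its mean is $O(\sqrt{V/n})=o(V)$.
* The quadratic term is $\frac12Z^\top\hat KZ$, where $\hat K=\frac1n\sum_i\sigma'(v_i)T_iT_i^\top$. This matrix is bounded and tends to $K$ in probability. By uniform integrability, the mean is at most $nQ_n/2+o(V)$.
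* The remainder is $O(\min(\|Z\|^2,\|Z\|^3))$, which has mean $o(V)$.

Hence $R_n(f)\le R^*+V+o(V)$.

**Step 2: A priori bounds.** Now take any $f$ with $R_n(f)\le R_n^*+1/n$. Step 1 and Lemma A.2 give
$$\mathcal B,\ \mathcal B^0,\ \pi=O(V),\qquad R_n(f)-R^*=\mathcal B+o(V).$$
By Lemma A.1, $\zeta\to0$, $E\|Z\|\to0$, $E|\tilde f|=O(\sqrt{nV})$, and $f$ is bounded in probability. The last two facts imply $\max_a|E[f\mid A=a]|=O(\sqrt{nV})$.

Split according to whether $|\tilde f|\le n$, and use Lemma A.1(2):
$$E|\tilde\varphi\tilde f|\lesssim\|\varphi\|_2\sqrt{nV}+\|\varphi\|_\infty V=O(V).\tag{13}$$
Since $\tilde f$ is centered given $A$, (12) also gives
$$E[T^\top KT\,\tilde\varphi\tilde f]=E[\psi f]-E\big[T^\top KT\,\varphi\,E[f\mid A]\big]=E[\psi h]+o(V).\tag{14}$$
Here we used $|E[\psi f^*]|\le\|\psi\|_2\|f^*\|_2=o(V)$.

**Step 3: A batch-dependent dual variable.** Lemma A.3 leaves the term $-E[\psi h]$. We cancel it with a perturbation that depends on the other batch members. Let $\gamma=V^{1/4}$, let $\chi$ clip to $[-\gamma,\gamma]$, and put
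$$W_i=\sum_{j\ne i}T_i^\top T_j\tilde\varphi_j,\qquad b_i'=-\omega_i\mathbf 1\{\omega_i\ge\gamma\}\big(\chi(W_i)-E\chi(W_i)\big).$$
Then $E[b_i'\mid X_i]=0$. We apply (9) with $b=b_\lambda+b'$.

Where $\omega<\gamma$, we have $b=b_\lambda$. Elsewhere $|b_\lambda|+|b'|=O(\gamma)\,\omega$. So $b$ is admissible for large $n$. On $\{\omega\ge\gamma\}$, we also have $J''=(1+o(1))/\omega$ uniformly between $b_\lambda$ and $b$. In the Taylor expansion at $b_\lambda$ the linear term has mean zero, so
$$EJ(b)\le EJ(b_\lambda)+\frac{1+o(1)}{2n}\sum_iE\omega_i\,EW_i^2\le\frac n2Q_n+o(V).\tag{15}$$
The last step uses $\frac1n\sum_iE\omega_i\,(T_i^\top T_j)^2=T_j^\top KT_j$.

**Step 4: Cancellation.** For $j\ne i$, write $W_i=W_{ij}+T_i^\top T_j\tilde\varphi_j$. The variable $W_{ij}$ is independent of $X_j$ and has second moment $O(V)$. The other term is $O(V)=o(\gamma)$. Since $\chi$ is nondecreasing, 1-Lipschitz, and equal to the identity on $[-\gamma,\gamma]$,
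$$E[\chi(W_i)-\chi(W_{ij})\mid X_j]=\theta_{ij}\,T_i^\top T_j\tilde\varphi_j,\qquad P(|W_{ij}|\le\gamma/2)\le\theta_{ij}\le1.$$
By Chebyshev's inequality, $\theta_{ij}\to1$ uniformly. Now (5) and independence give
$$E[b_i'(\hat y_i^0-u_i^*)]=E[\omega_i\mathbf 1\{\omega_i\ge\gamma\}]\cdot\frac1n\sum_{j\ne i}(T_i^\top T_j)^2E[\theta_{ij}\tilde\varphi_j\tilde f_j].$$
Average over $i$, then use (13) and (14):
$$E[b'(\hat y^0-u^*)]=E[T^\top KT\,\tilde\varphi\tilde f]+o(1)E|\tilde\varphi\tilde f|=E[\psi h]+o(V).$$
Adding the identity of Lemma A.3 gives $E[b(\hat y^0-u^*)]=\lambda^\top\Delta+o(V)$. Replacing $\hat y^0$ by $\hat y$ changes this by $O(\gamma\pi)=o(V)$. Finally, (9) and (15) give
$$\mathcal B\ge\lambda^\top\Delta-\frac n2Q_n-o(V)=V-o(V).$$
Together with Step 2, this proves the lower bound. ∎

### A.7 Proof of Theorem 4.2

Here $u^*=f_0$ and $q^*=\eta$. Conditioning on the inputs gives $R_n(f)-R^*=\mathcal B$ exactly. Put $\Gamma=E[Tf_0]$ and $F(r)=P(U\le r)$.

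**Step 1: Upper bound.** Let $r=M(\log n/n)^{1/\alpha}$ and
$$f=f_0-\frac{\Gamma\,\mathbf 1\{U\le r\}}{T\,F(r)}.$$
By (7), $EB(f)=O(r)$. Moreover,
$$D=\frac1n\sum_iT_if_0(X_i)-\Gamma\,\frac{\#\{i:U_i\le r\}}{nF(r)}$$
has mean zero and bounded second moment. Bernstein's inequality, applied to each term, gives $P(|D|>\delta)\le4e^{-cnF(r)}$ for a constant $c>0$. Since $|\xi|\le|D|\mathbf 1\{|D|>\delta\}$, Cauchy–Schwarz gives $E|\xi|=O(n^{-1/\alpha})$ for a large constant $M$. Thus $\mathcal B=O(r)$.

**Step 2: Batches without easy examples.** Take $f$ whose excess risk is within $n^{-1/\alpha}$ of optimal. Now let $r=\theta(\log n/n)^{1/\alpha}$. Let $\mathcal E$ be the event that $U_j>r$ for all $j$, and $\mathcal E_i$ the same event with index $i$ omitted. For a small constant $\theta>0$,
$$P(\mathcal E)\ge e^{-2nF(r)}\ge n^{-1/(2\alpha)}.$$
Define $g(x)=E[\hat y_i-u_i^*\mid X_i=x,\mathcal E_i]$, where $i$ is any index in the group of $x$. By Jensen's inequality and Step 1, $EB(u^*+g)\le\mathcal B/P(\mathcal E)\to0$. Hence $g\to0$ in probability.

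The layer's constraint also holds on $\mathcal E$, so
$$\sum_ap_aE[T(u^*+g)\mid A=a,\ U>r]\le\delta.$$
As $F(r)\to0$, it follows that
$$E[\mathbf 1\{U>r\}(-Tg)_+]\ge\Gamma-\delta-o(1).\tag{16}$$

**Step 3: Cost on typical batches.** Since $\Pi(D)$ is bounded and $D$ is a sum of independent terms, (1) gives
$$\hat y_i-u_i^*=g(X_i)+L_i+O(1),$$
where $L_i$ depends only on the other inputs and the $O(1)$ bound is deterministic. The left side and $g(X_i)$ both tend to 0 in probability. So $|L_i|$ is bounded by a constant with probability at least $1/2$.

By (8) and symmetry, $B(u^*+y)\ge U\,(-y\operatorname{sgn}T-2-|u^*|)_+$. Independence of $L_i$ and $X_i$ then gives, for a constant $M'$,
$$\mathcal B\ge\frac r2\,E\big[\mathbf 1\{U>r\}(-g\operatorname{sgn}T-M'-|u^*|)_+\big].$$
Dominated convergence gives $E\min(|g|,M'+|u^*|)\to0$. With (16), the expectation above is therefore bounded below by a positive constant. Hence $\mathcal B\gtrsim r$, and since $n^{-1/\alpha}=o(r)$, also $R_n^*-R^*\gtrsim r$. ∎
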